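\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Linear Speedup in\\ Personalized Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who borrows stochastic gradients from $N$ collaborators lowers its variance but inherits their bias. Chayti, Karimireddy, Stich, Flammarion and Jaggi proposed to subtract a moving average of the observed bias, and analyzed this method with three coupled recursions and a three-term potential. We prove their main theorem from two linear inequalities between two numbers: the mean squared gradient, and the mean squared bias left after correction. The proof needs no potential, no recursion for the step lengths and no gradient similarity assumption, and it gives smaller constants. The original statement omits two squares. We restore them, and show on quadratic examples that the statement is false without either one.
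\end{abstract}

\section{Introduction}
In personalized collaborative learning, one user minimizes its own loss $f_0$ with the help of stochastic gradients of other losses $f_1,\dots,f_N$. Plain averaging of these gradients leaves an error proportional to their squared bias. The \textbf{bias correction} (BC) algorithm of \citet{CKSFJ} removes this error by tracking the bias with an exponential moving average (EMA). Their main result (Theorem~5.2 there) bounds the gradient norm along the iterates of BC for non-convex $f_0$. It leads to a \emph{linear speedup} in $N$ when the Hessians of the losses are close.

The difficulty is a feedback loop: an error in the bias estimate moves the iterate, and moving the iterate changes the bias. The original proof compares the estimate with the true bias at the \emph{previous} iterate, where the EMA is easy to analyze. The algorithm, however, uses the estimate at the \emph{current} iterate. Bridging this gap brings in the step length as a third unknown, with its own recursion and its own term in a potential.

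We compare at the current iterate. This creates a single cross term, which is bounded in one line. Let $P$ be the mean squared gradient and $A$ the mean squared bias left after correction. Up to noise and initial conditions,
\[
P\le A\quad\text{(by smoothness)},\qquad A\le \tfrac12P\quad\text{(by contraction of the EMA)}.
\]
Substituting the second inequality into the first proves the theorem.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item A short, self-contained proof of the convergence theorem for BC. It uses fewer assumptions, improves the constants, and also covers an initial estimate that reuses the samples of the first round.
\item Counterexamples showing that two misprints in the original statement must be corrected, and that our step-size condition is within a factor $\sqrt{3/2}$ of the best possible.
\item A separate short extension, which gives a linear speedup for a Hessian dissimilarity that does not shrink with the horizon.
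\end{itemize}

\section{Related Work}
\textbf{Bias correction.}
The closest work is \citet{CKSFJ}, which contains the only earlier proof of this theorem that we know. The algorithm, its tuning and the form of the bound are theirs. \citet{CK} analyze a relative of BC with local steps, AuxMOM. It refreshes its estimate before using it, and with one local step its guarantee requires $\eta\le1/(192\delta)$ in the notation below. Other methods for personalization also correct or estimate the bias \citep{ZA,KL}; these works analyze different updates.

\smallskip\noindent\textbf{Moving averages.}
The standard error recursion for an EMA is Lemma~2 of \citet{WFL}. \citet{Guo} sum it and combine it with a descent inequality to analyze momentum methods, and our proof follows that pattern. Their recursion measures the error at the last point sampled, which for BC is the previous iterate. Ours measures it at the next iterate, which depends on the same sample as the estimate.

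\smallskip\noindent\textbf{Biased and correlated noise.}
Our descent step is the usual one for biased SGD \citep{AS}, and \citet{CKSFJ} also start from it. To bound the cross term we compare a step with its noise-free version. This device is familiar from projected stochastic methods; see for example \citet{MJ}. The individual tools are therefore known, and the simplification comes from where the error is measured. No result of these papers is assumed below.

\section{Setup and Assumptions}
We use the model of \citet{CKSFJ} and keep their labels for the assumptions.

\subsection{Personalized Collaborative Stochastic Optimization}
User $0$ minimizes $f_0:\R^d\to\R$, with $f_0^\star:=\inf f_0>-\infty$. In round $t=0,\dots,T-1$, each user $k=0,\dots,N$ returns
\[
g_k(x_t)=\nabla f_k(x_t)+n_t^{(k)}.
\]
We write $\E_t$ for the expectation given everything before round $t$. Given this past, the noises $n_t^{(0)},\dots,n_t^{(N)}$ are independent and have mean zero. We fix a collaboration weight $\alpha\in[0,1]$ and weights $\tau_1,\dots,\tau_N\ge0$ that sum to one.

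\subsection{Assumptions}
\noindent\textit{A1 (Smoothness).} $f_0(y)\le f_0(x)+\langle\nabla f_0(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

\smallskip\noindent\textit{A3 (Hessian dissimilarity).} For some $\delta>0$, $\|\nabla^2f_k(x)-\nabla^2f_0(x)\|\le\delta$ for all $k$ and $x$.

\smallskip\noindent\textit{A5 (Bounded variance).} $\E_t\|n_t^{(k)}\|^2\le\sigma_k^2$ for all $k$ and $t$.

\smallskip\noindent
We use \textit{A3} only through its consequence that the true bias
\[
h(x):=\sum_{k=1}^N\tau_k\nabla f_k(x)-\nabla f_0(x)
\]
is $\delta$-Lipschitz. The original theorem also assumes gradient similarity (\textit{A4}), namely $\|\nabla f_k-\nabla f_0\|^2\le m\|\nabla f_0\|^2+\zeta_k^2$. We do not need it.

\smallskip\noindent\textbf{Notation.} We set
\[
\sigma_a^2:=\sum_{k=1}^N\tau_k^2\sigma_k^2,\qquad s:=\sigma_0^2+\sigma_a^2,\qquad
\sigma^2(\alpha):=(1-\alpha)^2\sigma_0^2+\alpha^2\sigma_a^2\le s .
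\]

\section{Bias Correction}
\textbf{BC Algorithm.} Given a step size $\eta$ and an EMA weight $\beta$, user $0$ forms $g_{\rm avg}:=\sum_{k=1}^N\tau_kg_k$ and the observed bias $b_t:=g_{\rm avg}(x_t)-g_0(x_t)$. It then updates
\begin{align*}
x_{t+1}&=x_t-\eta\big[(1-\alpha)g_0(x_t)+\alpha\big(g_{\rm avg}(x_t)-c_t\big)\big],\\
c_{t+1}&=(1-\beta)c_t+\beta b_t .
\end{align*}
The initial estimate $c_0$ is either chosen before round $0$, or equal to $b_0$ as in the original pseudocode. We allow both. Let $F_0:=\E f_0(x_0)-f_0^\star$ and $E_0:=\E\|c_0-h(x_0)\|^2$, both assumed finite.

\begin{theorem}[Convergence of BC]\label{main}
Assume A1, A3 and A5, and let $0<\eta\le\min\big(\frac1L,\frac1{\sqrt6\,\alpha\delta}\big)$.

\smallskip\noindent\textbf{General EMA weight.} For every $\beta\in(0,1]$ with $\beta\ge\sqrt6\,\alpha\delta\eta$,
\begin{equation}\label{general}
\frac1{4T}\sum_{t=0}^{T-1}\E\|\nabla f_0(x_t)\|^2\le
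\frac{F_0}{\eta T}+\frac{3\alpha^2E_0}{\beta T}+\frac{L\sigma^2(\alpha)}2\eta
+\frac{3\alpha^2}2\Big(\beta s+\frac{\delta^2\eta^2\sigma^2(\alpha)}{\beta^2}\Big).
\end{equation}

\noindent\textbf{Tuned EMA weight.} Let $\tilde\zeta^2\ge0$ be any number, and take $\beta=\min(1,\beta_\star)$, where $\beta_\star:=\big(10\delta^2\eta^2(\tilde\zeta^2/T+s)/s\big)^{1/3}$. (If $s=0$, take $\beta=1$.) Then
\begin{multline}\label{tuned}
\frac1{4T}\sum_{t=0}^{T-1}\E\|\nabla f_0(x_t)\|^2\le
\frac{F_0}{\eta T}+\frac{3\alpha^2E_0}{\beta T}
+4\alpha^2\big(s^2(\tilde\zeta^2/T+s)\big)^{1/3}(\delta\eta)^{2/3}\\
+\frac{L\sigma^2(\alpha)}2\eta+\frac32\alpha^2\delta^2\sigma^2(\alpha)\eta^2 .
\end{multline}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\medskip\noindent\textbf{Discussion:}
\begin{itemize}
\item \textbf{Relation to the original theorem.} Take $\tilde\zeta^2=2(1+m)\E\|\nabla f_0(x_0)\|^2+2\sum_k\tau_k\zeta_k^2$. Then \eqref{tuned} is Theorem~5.2 of \citet{CKSFJ}, with the same $\beta$, with the constants $4,12,10$ lowered to $3,4,\frac32$, and with the following two corrections.

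\item \textbf{Two missing squares.} The original third term is printed as
\begin{equation}\label{printed}
12\alpha^2\big(s\,(\tilde\zeta^2/T+s)\big)^{1/3}(\delta\eta)^{2/3},
\end{equation}
although substituting $\beta$ in the original proof gives $s^2$ in place of the first $s$. The original step-size condition is printed as $6\alpha^2\delta^2\eta\le1$. Ours is $6\alpha^2\delta^2\eta^2\le1$, which is exactly what makes the original step-length recursion contract by a factor $\frac12$. Section~\ref{sec:examples} shows that each printed form makes the statement false. When $\eta\le1$ and $s\le27$, Theorem~\ref{main} implies the printed statement as it stands.

\item \textbf{The size of the bias plays no role.} One may take $\tilde\zeta=0$. The original proof needs this quantity, and \textit{A4}, only to start the step-length recursion.
\end{itemize}

\noindent\textbf{Choice of the weights.} As in the original paper, suppose that $\frac1N\sum_{k=1}^N\sigma_k^2\le\sigma_0^2$, and take $\tau_k=\frac1N$ and $\alpha=\frac N{N+1}$. Then $\sigma^2(\alpha)=\sum_{k=0}^N\sigma_k^2/(N+1)^2\le\sigma_0^2/(N+1)$.

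\begin{corollary}[Linear speedup]\label{cor}
Use these weights and the tuned $\beta$, and let $\sigma_0,F_0>0$. Let $T\to\infty$ with $\delta^2=o(T^{-1/2})$ and with $N,L,F_0,\sigma_k,\tilde\zeta$ fixed. Suppose that $c_0$ is chosen before round $0$ with $E_0=o(T^{-1/2})$. Then, for $\eta=\min\Big(\frac1L,\frac1{\sqrt6\alpha\delta},\sqrt{\frac{2F_0}{L\sigma^2(\alpha)T}}\Big)$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f_0(x_t)\|^2\le(4+o(1))\sqrt{\frac{2LF_0\sigma_0^2}{(N+1)T}} .
\]
\end{corollary}

\noindent\textbf{Remark.} Averaging $S$ observed biases at $x_0$ gives $E_0\le s/S$, so any $S\gg\sqrt T$ suffices. \citet{CKSFJ} suggest a larger first batch in their appendix, but their Corollary~5.3 states no condition on $E_0$. One is needed for the deduction: here $\beta=o(T^{-1/2})$, so for fixed $E_0>0$ the term $E_0/(\beta T)$ would dominate the claimed rate.

\section{Noisy Quadratic Examples}\label{sec:examples}
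To test the two corrections, take $d=N=\alpha=1$ and
\[
f_0(x)=\tfrac L2x^2,\qquad f_1(x)=\tfrac{L+\delta}2x^2,\qquad \eta=\tfrac1L,\qquad c_0=b_0 .
\]
The collaborator returns exact gradients, and user $0$ has independent noises $\xi_t\sim\mathcal N(0,\sigma_0^2)$. Assumptions \textit{A1} and \textit{A3}--\textit{A5} hold, with $m=\delta^2/L^2$, $\zeta_1=0$, $s=\sigma_0^2$ and $\sigma^2(\alpha)=0$. If $10\delta^2\eta^2\ge1$, the tuned weight is $\beta=1$, and
\[
x_1=-\eta\xi_0,\qquad x_{t+1}=-\delta\eta\,(x_t-x_{t-1})-\eta\xi_{t-1}\quad(t\ge1).
\]
As $T\to\infty$, every term of the original bound vanishes except \eqref{printed}, which tends to $12(\sigma_0^4\delta^2\eta^2)^{1/3}$.

\smallskip\noindent\textbf{Dependence on the variance.} Let $L=1$, $\delta^2=\frac1{10}$, $\sigma_0^2=10^5$ and $x_0=0$. Both forms of the step-size condition hold. For $t\ge2$, the noise $\xi_{t-1}$ is independent of $(x_t,x_{t-1})$, so $\E x_{t+1}^2\ge\sigma_0^2$. The left side of the bound thus has lower limit at least $25000$, while the printed right side tends to $12000$.

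\smallskip\noindent\textbf{Dependence on the step size.} Let $L=\delta=\frac16$ and $\sigma_0=x_0=1$. Then $\eta=6$ satisfies the printed condition. The means $\E x_t$ are the signed Fibonacci numbers $1,0,1,-1,2,-3,5,\dots$. The left side diverges, while the right side stays bounded with either power of $s$.

More generally, the characteristic polynomial $\lambda^2+\delta\eta\lambda-\delta\eta$ has a root below $-1$ as soon as $\delta\eta>\frac12$. The means, which start with $1,0$, then diverge. So the constant $\sqrt6$ in Theorem~\ref{main} cannot be replaced by any number below $2$.

\section{Limitations and Extensions}
\textbf{Scope.} Like the original theorem, Theorem~\ref{main} concerns constant parameters, bounded variance and communication in every round. We do not revisit the preliminary results of \citet{CKSFJ} on plain averaging and on a bias oracle, where there is no feedback loop.

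\smallskip\noindent\textbf{Constant dissimilarity.} For a slightly smaller range of parameters, the last $\beta^2$ in \eqref{general} can be replaced by $\beta$. Nothing above depends on this refinement.

\begin{proposition}\label{prop}
Assume A1, A3 and A5. Let $c_0$ be chosen before round $0$, let $0<\eta\le1/L$, and let $\beta\in(0,1]$ satisfy $\beta\ge6\alpha\delta\eta$. Then
\[
\frac1{4T}\sum_{t=0}^{T-1}\E\|\nabla f_0(x_t)\|^2\le
\frac{F_0}{\eta T}+\frac{L\sigma^2(\alpha)}2\eta
+\frac{9\alpha^2}4\Big(\frac{E_0}{\beta T}+\beta s+\frac{\delta^2\eta^2\sigma^2(\alpha)}{\beta}\Big).
\]
\end{proposition}

Take $\beta=6\delta\eta$, a scaling that \citet{CK} use for AuxMOM. The last two terms are then $\mathcal O(\delta\eta s)$. With the weights of Corollary~\ref{cor}, $\eta=\sqrt{(N+1)F_0/(L\sigma_0^2T)}$ and $E_0=o(1)$, we obtain the rate of that corollary, up to a constant, for the fixed dissimilarity $\delta=L/(N+1)$.

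\section{Conclusion}
When the error of the bias estimate is measured at the point where the estimate is used, the analysis of BC reduces to a descent inequality and a tracking inequality. Together they give the theorem of \citet{CKSFJ}, with its two misprints corrected, under fewer assumptions and with smaller constants.

\begin{thebibliography}{99}\small
\bibitem[Ajalloeian and Stich(2020)]{AS}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Chayti and Karimireddy(2024)]{CK}
E.~M. Chayti and S.~P. Karimireddy. Optimization with access to auxiliary information. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2206.00395.

\bibitem[Chayti et~al.(2021)]{CKSFJ}
E.~M. Chayti, S.~P. Karimireddy, S.~U. Stich, N.~Flammarion and M.~Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968, 2021.

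\bibitem[Guo et~al.(2021)]{Guo}
Z.~Guo, Y.~Xu, W.~Yin, R.~Jin and T.~Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.

\bibitem[Kiselman and Levy(2026)]{KL}
Y.~Kiselman and K.~Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.

\bibitem[Liu et~al.(2020)]{LGY}
Y.~Liu, Y.~Gao and W.~Yin. An improved analysis of stochastic gradient descent with momentum. In \emph{NeurIPS}, 2020. arXiv:2007.07989.

\bibitem[Mai and Johansson(2020)]{MJ}
V.~V. Mai and M.~Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. In \emph{ICML}, 2020. arXiv:2002.05466.

\bibitem[Mitliagkas et~al.(2016)]{Mit}
I.~Mitliagkas, C.~Zhang, S.~Hadjis and C.~R\'e. Asynchrony begets momentum, with an application to deep learning. In \emph{Allerton Conference}, 2016.

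\bibitem[Stich and Karimireddy(2020)]{SK}
S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: SGD with delayed gradients. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Wang et~al.(2017)]{WFL}
M.~Wang, E.~X. Fang and H.~Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. \emph{Mathematical Programming}, 161, 2017. arXiv:1411.3803.

\bibitem[Zhang and Azizan(2026)]{ZA}
C.~Zhang and N.~Azizan. Personalized collaborative learning with affinity-based variance reduction. In \emph{ICLR}, 2026. arXiv:2510.16232.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{main}}\label{app:main}
Suppose first that $c_0$ is chosen before round $0$. Denote the gradient, the remaining bias and the change in the bias by
\[
p_t:=\nabla f_0(x_t),\qquad e_t:=\alpha\big(c_t-h(x_t)\big),\qquad d_t:=\alpha\big(h(x_{t+1})-h(x_t)\big).
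\]
Denote the noises in the two updates by
\[
n_t:=(1-\alpha)n_t^{(0)}+\alpha\sum_{k=1}^N\tau_kn_t^{(k)},\qquad u_t:=\alpha\beta\big(b_t-h(x_t)\big).
\]
Then BC reads
\begin{equation}\label{dyn}
x_{t+1}=x_t-\eta(p_t-e_t+n_t),\qquad e_{t+1}=(1-\beta)e_t-d_t+u_t,
\end{equation}
where $x_t,e_t$ are determined before round $t$ and $\E_tn_t=\E_tu_t=0$.

Let $P,A,V,U$ be the averages over $t=0,\dots,T-1$ of $\E\|p_t\|^2$, $\E\|e_t\|^2$, $\E\|n_t\|^2$, $\E\|u_t\|^2$, respectively. Put $\kappa:=(\alpha\delta\eta/\beta)^2\le\frac16$. All expectations below are finite by induction on $t$, since \textit{A1} gives $\|p_t\|^2\le2L(f_0(x_t)-f_0^\star)$.

\medskip\noindent\textbf{Descent.} By \textit{A1} and $L\eta\le1$,
\begin{align*}
\E_tf_0(x_{t+1})-f_0(x_t)
&\le-\eta\langle p_t,p_t-e_t\rangle+\tfrac\eta2\|p_t-e_t\|^2+\tfrac{L\eta^2}2\E_t\|n_t\|^2\\
&=\tfrac\eta2\big(\|e_t\|^2-\|p_t\|^2+L\eta\,\E_t\|n_t\|^2\big).
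\end{align*}
Taking expectations and summing over $t$ gives
\begin{equation}\label{one}
P\le A+\frac{2F_0}{\eta T}+L\eta V .
\end{equation}

\noindent\textbf{Tracking.} Let $\bar d_t:=\alpha\big(h(x_t-\eta(p_t-e_t))-h(x_t)\big)$ be the value of $d_t$ for a noise-free step. Since $h$ is $\delta$-Lipschitz,
\[
\|d_t\|^2\le\kappa\beta^2\|p_t-e_t+n_t\|^2,\qquad \|d_t-\bar d_t\|^2\le\kappa\beta^2\|n_t\|^2 .
\]
Both $e_t$ and $\bar d_t$ are determined before round $t$, so $\E_t\langle u_t,e_t\rangle=\E_t\langle u_t,\bar d_t\rangle=0$. Therefore
\begin{align}
\E_t\|e_{t+1}\|^2
&=\E_t\big[\|(1-\beta)e_t-d_t\|^2+\|u_t\|^2-2\langle u_t,d_t-\bar d_t\rangle\big]\notag\\
&\le(1-\beta)\|e_t\|^2+\E_t\big[\tfrac1\beta\|d_t\|^2+2\|u_t\|^2+\|d_t-\bar d_t\|^2\big]\notag\\
&\le(1-\beta)\|e_t\|^2+\kappa\beta\|p_t-e_t\|^2+2\kappa\beta\,\E_t\|n_t\|^2+2\,\E_t\|u_t\|^2 .\label{step}
\end{align}
The second line uses convexity of $\|\cdot\|^2$ with weights $1-\beta$ and $\beta$, and $-2\langle a,b\rangle\le\|a\|^2+\|b\|^2$. The third uses $\beta\le1$. Now bound $\kappa\|p_t-e_t\|^2$ by $\frac13(\|p_t\|^2+\|e_t\|^2)$, take expectations, sum over $t$ and divide by $\beta T$:
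\begin{equation}\label{two}
A\le\frac{P+A}3+\frac{\E\|e_0\|^2}{\beta T}+2\kappa V+\frac{2U}\beta .
\end{equation}

\noindent\textbf{Main inequality.} Add $\frac12\times$\eqref{one} and $\frac34\times$\eqref{two}. The terms in $A$ cancel, leaving
\begin{equation}\label{sum}
\frac P4\le\frac{F_0}{\eta T}+\frac{3\,\E\|e_0\|^2}{4\beta T}+\frac{L\eta+3\kappa}2\,V+\frac{3U}{2\beta}.
\end{equation}
We have $\E\|e_0\|^2=\alpha^2E_0$, and \textit{A5} gives $V\le\sigma^2(\alpha)$ and $U\le\alpha^2\beta^2s$. This proves \eqref{general}.

\medskip\noindent\textbf{The initialization $c_0=b_0$.} Here $w:=\alpha(b_0-h(x_0))$ is drawn in round $0$, so we count it as noise. That is, we replace $(e_0,n_0,u_0)=(w,n_0,\beta w)$ by $(0,n_0-w,w)$. This preserves \eqref{dyn} and restores the two properties stated after it. We also make the last round noise-free, $n_{T-1}=u_{T-1}=0$, which does not change $P$. So \eqref{sum} applies with $e_0=0$. Since $\E\|w\|^2=\alpha^2E_0$ and $\|n_0-w\|^2\le2\|n_0\|^2+2\|w\|^2$, we now have
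\[
V\le\sigma^2(\alpha)+\frac{2\alpha^2E_0}T,\qquad U\le\alpha^2\beta^2s+\frac{\alpha^2E_0}T .
\]
As $\frac{L\eta+3\kappa}2\le\frac34$, the terms in $E_0$ total at most $3\alpha^2E_0/(\beta T)$. Thus \eqref{general} holds again.

\medskip\noindent\textbf{Choice of $\beta$.} If $s=0$, then \eqref{tuned} is \eqref{general} with $\beta=1$. Otherwise there are two cases.
\begin{itemize}
\item If $\beta=\beta_\star<1$, then $\delta^2\eta^2/\beta^2\le\beta/10<\frac16$. So \eqref{general} applies, and its last bracket is at most $1.1\beta_\star s$ because $\sigma^2(\alpha)\le s$.
\item If $\beta=1\le\beta_\star$, then \eqref{general} applies by the step-size condition. Its last bracket is at most $\beta_\star s+\delta^2\eta^2\sigma^2(\alpha)$.
\end{itemize}
Finally, $\beta_\star s=\big(10s^2(\tilde\zeta^2/T+s)\big)^{1/3}(\delta\eta)^{2/3}$ and $\frac32\cdot1.1\cdot10^{1/3}<4$. This gives \eqref{tuned}.\qed

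\subsection{Proof of Corollary~\ref{cor}}
In expectation, \eqref{step} has the form $a_{t+1}\le(1-\beta)a_t+r_t$ with $a_t,r_t\ge0$. Unrolling it gives $\sum_{t<T}a_t\le Ta_0+\frac1\beta\sum_{t<T}r_t$. Hence \eqref{two} and \eqref{tuned} also hold with the denominator $\beta T$ replaced by $1$, and the second term of \eqref{tuned} becomes $o(T^{-1/2})$.

For large $T$, the step size is the last entry of the minimum. The first and fourth terms of \eqref{tuned} then sum to $\sqrt{2LF_0\sigma^2(\alpha)/T}$. The third and fifth are $o(T^{-1/2})$ because $\delta^2\eta^2=o(T^{-3/2})$. It remains to use $\sigma^2(\alpha)\le\sigma_0^2/(N+1)$.\qed

\subsection{Proof of Proposition~\ref{prop}}
We keep \eqref{one} and bound $A$ differently. We separate the noise of the EMA from its lag, as in \citet{LGY}, and read the lag as a geometric delay, as in \citet{Mit}. We then split the displacement into drift and noise, as for delayed SGD \citep{SK}.

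Let $J$ be independent of the run, with $\Pr(J=j)=\beta(1-\beta)^{j-1}$ for $j\ge1$. Thus $\E J=1/\beta$ and $\E J^2\le2/\beta^2$. Write $v_t:=p_t-e_t$, and set $x_t:=x_0$ and $v_t:=n_t:=0$ for $t<0$. Unrolling the EMA gives
\[
e_t=z_t+\alpha\,\E_J\big[h(x_{t-J})-h(x_t)\big],\qquad
z_t:=(1-\beta)^te_0+\sum_{j=1}^t(1-\beta)^{j-1}u_{t-j}.
\]
The summands of $z_t$ are orthogonal in $L^2$, so $\E\|z_t\|^2\le\alpha^2\big((1-\beta)^tE_0+\beta s\big)$. Moreover, $x_{t-J}-x_t=\eta\sum_{i=1}^J(v_{t-i}+n_{t-i})$, and the $n_t$ are orthogonal in $L^2$. The Lipschitz bound and the Cauchy--Schwarz inequality therefore give
\[
\E\|e_t\|^2\le3\,\E\|z_t\|^2+3(\alpha\delta\eta)^2\,\E_J\Big[J\sum_{i=1}^J\E\|v_{t-i}\|^2+J\sigma^2(\alpha)\Big].
\]
For each $i$, the average of $\E\|v_{t-i}\|^2$ over $t=0,\dots,T-1$ is at most $2(P+A)$. Writing $R$ for the last bracket in the proposition, we obtain
\[
A\le12\kappa(P+A)+3\alpha^2R .
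\]
Since now $\kappa\le\frac1{36}$, this gives $A\le\frac P2+\frac92\alpha^2R$. Substituting into \eqref{one} completes the proof.\qed

\end{document}
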